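\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Time-limited $\mathcal{H}_2$ Optimality Conditions for Linear Systems with Quadratic Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear system with quadratic outputs often has to be approximated on a finite time interval only. For stable full and reduced models with symmetric quadratic-output matrices, Zulfiqar, Xiao, Song, Uddin, and Sreeram obtained four matrix equations that hold at every local minimizer of the time-limited $\mathcal{H}_2$ error. Their proof treats the four equations separately and passes through ten perturbed Sylvester and Lyapunov equations.

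This paper proves the same theorem, with misprints in its definitions corrected, without perturbing any Sylvester or Lyapunov equation. One variation of the impulse response of the error system gives all four gradients. The gradient with respect to the state matrix is an integral over a triangle, and evaluating it gives the known correction term. That term is thereby identified, up to sign, with an integral over the other half of a square. In this form, the conditions need no stability assumption.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Energies, variances, and quadratic costs are quadratic functions of the state, even when the state evolves linearly. Such quantities are modeled by linear quadratic output (LQO) systems \cite{BGP},
\begin{align}
H:\quad
\begin{cases}
\dot{x}(t)=Ax(t)+Bu(t),\\
y(t)=Cx(t)+\begin{bmatrix}x(t)^TM_1x(t)&\cdots&x(t)^TM_px(t)\end{bmatrix}^T,
\end{cases}\nonumber
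\end{align}
with $A,M_i\in\mathbb{R}^{N\times N}$, $B\in\mathbb{R}^{N\times m}$, and $C\in\mathbb{R}^{p\times N}$. Model order reduction replaces $H$ by a reduced-order model (ROM) $\hat{H}$ of the same form, with $n\ll N$ states and realization $(\hat{A},\hat{B},\hat{C},\hat{M}_1,\dots,\hat{M}_p)$. The entries of these matrices are the optimization variables. The outputs depend only on the symmetric parts of $M_i$ and $\hat{M}_i$, so we take these matrices to be symmetric; Remark~\ref{rem:sym} covers other choices.

For linear outputs, Gramian-based necessary conditions for $\mathcal{H}_2$ optimality go back to Wilson \cite{Wilson}; see also \cite{VGA}. Benner, Goyal, and Pontes Duff \cite{BGP} introduced the $\mathcal{H}_2$ norm of an LQO system, and Reiter, Pontes Duff, Gosea, and Gugercin \cite{Reiter} found the corresponding conditions. Bilinear systems with quadratic outputs are treated in \cite{FGP}. All these results concern an infinite time horizon.

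Reduction on a finite interval $[0,\tau]$ was proposed in \cite{GJ}. For linear outputs, time-limited optimality conditions were derived in \cite{GR,SG} for diagonalizable $\hat{A}$, and in \cite{DKM} without that restriction. Using the time-limited LQO Gramians of \cite{Song}, Zulfiqar, Xiao, Song, Uddin, and Sreeram \cite[Theorem 3.4]{Z} extended the conditions to quadratic outputs, for Hurwitz $A$ and $\hat{A}$. Their proof, which fills an appendix of several pages, is the only earlier one that we know of.

This paper makes two contributions. First, it gives a self-contained proof of their theorem in two short steps, using only the product rule, variation of constants, and a change in the order of integration. The statement is theirs, up to the misprints listed in Remark~\ref{rem:misprints}. Second, it expresses their correction term $L_\tau$ as a single integral over a triangle. With this expression, the conditions hold for arbitrary $A$ and $\hat{A}$.

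\section{Literature Review}
Two lines of work are closest to ours. The first contains the existing proof, and the second contains the ideas that we borrow.

\subsection{Gradients from Perturbed Matrix Equations \cite{VGA,DKM,Z}}
In this approach, the Gramians are regarded as solutions of Sylvester and Lyapunov equations. These equations are perturbed, and the unknown perturbations of the Gramians are eliminated by trace identities with dual equations. A finite horizon adds matrix exponentials, which must be perturbed as well. Quadratic outputs add a second round of elimination, since the observability Gramian then depends on the controllability Gramian. Appendix A of \cite{Z} thus needs four perturbed equations for $\hat{A}$, two for $\hat{M}_i$, four for $\hat{B}$, and a different expression of the cost for $\hat{C}$.

\subsection{Gradients from the Impulse Response \cite{DKMltv,SS}}
Das, Krishnaswamy, and Majhi \cite[Theorem 6]{DKMltv} apply variation of constants to the transition matrix and then exchange integrals. They work with linear outputs, time-varying ROMs, and a different error norm. For discrete-time systems with linear outputs, Sakamoto and Sato \cite[Theorem 1]{SS} differentiate the impulse response and obtain a triangular double sum, the discrete counterpart of the integral in \eqref{gamma} below.

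We combine this classical sensitivity argument with a formula for the norm that involves only the controllability Gramian. The infinite-horizon version of that formula is in \cite[Theorem 2.1]{Reiter}. Everything needed from these sources is derived below.

\section{Main Work}
We first fix the notation, then state and prove the optimality conditions, and finally compare them with the infinite-horizon case. Throughout, $0<\tau<\infty$ and $\langle F_1,F_2\rangle=\trace(F_1^TF_2)$. The lower right $n\times n$ block of a matrix $F$ is written $[F]_{22}$.

\subsection{$\mathcal{H}_{2,\tau}$ Norm of the Error}
The error $E=H-\hat{H}$ is the LQO system with matrices
\begin{align}
A_e=\begin{bmatrix}A&0\\0&\hat{A}\end{bmatrix},\quad
B_e=\begin{bmatrix}B\\\hat{B}\end{bmatrix},\quad
C_e=\begin{bmatrix}C&-\hat{C}\end{bmatrix},\quad
M_{e,i}=\begin{bmatrix}M_i&0\\0&-\hat{M}_i\end{bmatrix}.\nonumber
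\end{align}
Put
\begin{align}
\Phi(t)=e^{A_et},\qquad X(t)=\Phi(t)B_e,\qquad P(t)=\int_0^tX(s)X(s)^T\,ds.\nonumber
\end{align}

\begin{definition}[{\cite[Definition 3.1]{Z}}]\label{def:norm}
The squared time-limited $\mathcal{H}_2$ error $J=\|E\|_{\mathcal{H}_{2,\tau}}^2$ is
\begin{align}
J=\int_0^\tau\|C_eX(t)\|_F^2\,dt+\sum_{i=1}^p\int_0^\tau\!\!\int_0^\tau\|X(s)^TM_{e,i}X(t)\|_F^2\,ds\,dt.\nonumber
\end{align}
\end{definition}

\begin{proposition}
The squared error satisfies
\begin{align}
J=\trace\big(C_eP(\tau)C_e^T\big)+\sum_{i=1}^p\trace\big(M_{e,i}^TP(\tau)M_{e,i}P(\tau)\big).\label{cost}
\end{align}
\end{proposition}
\begin{proof}
The integrands are the traces of $C_eX(t)X(t)^TC_e^T$ and of $M_{e,i}^TX(s)X(s)^TM_{e,i}X(t)X(t)^T$. Integration turns each factor $XX^T$ into $P(\tau)$.
\end{proof}

\subsection{Optimality Conditions}
Assume that $A$ and $\hat{A}$ are Hurwitz. With the constant matrix $R=\sum_{i=1}^pM_{e,i}P(\tau)M_{e,i}$, define
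\begin{align}
Y(t)=\int_0^t\Phi(s)^TC_e^TC_e\Phi(s)\,ds,\qquad Z(t)=\int_0^t\Phi(s)^TR\,\Phi(s)\,ds,\nonumber
\end{align}
and $Q=Y+Z$. Let $P_\infty$ and $Z_\infty$ be the limits of $P(t)$ and $Z(t)$ as $t\to\infty$. All these matrices are symmetric, and we name their blocks as in \cite{Z}:
\begin{align}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccc}
&P(\tau)&Y(\tau)&Z(\tau)&Q(\tau)&P_\infty&Z_\infty\\\hline
\text{block }(1,2)&\tilde{P}_\tau&-\tilde{Y}_\tau&-\tilde{Z}_\tau&-\tilde{Q}_\tau&\tilde{P}&-\bar{Z}_\tau\\
\text{block }(2,2)&\hat{P}_\tau&\hat{Y}_\tau&\hat{Z}_\tau&\hat{Q}_\tau&\hat{P}&\bar{Z}_{n,\tau}
\end{array}\label{blocks}
\end{align}
In \cite{Z}, the blocks are specified by matrix equations. The two descriptions agree: by the fundamental theorem of calculus, $D=\int_0^t\Phi^TF\Phi\,ds$ solves
\begin{align}
A_e^TD+DA_e+F-\Phi(t)^TF\Phi(t)=0,\nonumber
\end{align}
with $\Phi(\infty)=0$, and the solution is unique since $A_e$ is Hurwitz. The same holds for $P$, with $A_e^T$ in place of $A_e$.

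Finally, with $S_\tau=e^{A\tau}$ and $\hat{S}_\tau=e^{\hat{A}\tau}$, the correction term $L_\tau$ of \cite{Z} is given by
\begin{align}
V&=\hat{B}B^TS_\tau^T\bar{Z}_\tau-\hat{B}\hat{B}^T\hat{S}_\tau^T\bar{Z}_{n,\tau}+\tilde{P}^TS_\tau^T\Big(C^T\hat{C}+\sum_{i=1}^pM_i\tilde{P}_\tau\hat{M}_i\Big)\nonumber\\
&\qquad-\hat{P}\hat{S}_\tau^T\Big(\hat{C}^T\hat{C}+\sum_{i=1}^p\hat{M}_i\hat{P}_\tau\hat{M}_i\Big),\label{V}\\
W&=\int_0^\tau e^{\hat{A}(\tau-s)}Ve^{\hat{A}s}\,ds,\label{W}\\
L_\tau&=-\tilde{Q}_\tau^T(\tilde{P}-\tilde{P}_\tau)+\hat{Q}_\tau(\hat{P}-\hat{P}_\tau)\nonumber\\
&\qquad-(\bar{Z}_\tau-\tilde{Z}_\tau)^T\tilde{P}_\tau+(\bar{Z}_{n,\tau}-\hat{Z}_\tau)\hat{P}_\tau+W^T.\label{L}
\end{align}

\begin{theorem}[{\cite[Theorem 3.4]{Z}}]\label{main}
Let $A,\hat{A}$ be Hurwitz and let all $M_i,\hat{M}_i$ be symmetric. If $\hat{H}$ is a local minimizer of $\|E\|_{\mathcal{H}_{2,\tau}}^2$ among such ROMs of order $n$, then
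\begin{align}
-(\tilde{Y}_\tau+2\tilde{Z}_\tau)^T\tilde{P}_\tau+(\hat{Y}_\tau+2\hat{Z}_\tau)\hat{P}_\tau+L_\tau&=0,\label{opA}\\
-\tilde{P}_\tau^TM_i\tilde{P}_\tau+\hat{P}_\tau\hat{M}_i\hat{P}_\tau&=0,\quad i=1,\dots,p,\label{opM}\\
-(\tilde{Y}_\tau+2\tilde{Z}_\tau)^TB+(\hat{Y}_\tau+2\hat{Z}_\tau)\hat{B}&=0,\label{opB}\\
-C\tilde{P}_\tau+\hat{C}\hat{P}_\tau&=0.\label{opC}
\end{align}
\end{theorem}

\begin{proof}
Put $K=C_e^TC_e+2R$ and $G=Y+2Z=Q+Z$, so that $\dot{G}=\Phi^TK\Phi$.

\emph{Step 1: one variation.} Let $\delta$ denote the derivative in a direction $(\delta\hat{A},\delta\hat{B},\delta\hat{C},\delta\hat{M}_i)$ with symmetric $\delta\hat{M}_i$. Since $X$ is smooth in time and in the parameters, $\delta$ commutes with integration over $[0,\tau]$. The product rule applied to \eqref{cost} gives
\begin{align}
\tfrac12\delta J=\langle C_eP(\tau),\delta C_e\rangle+\sum_{i=1}^p\langle P(\tau)M_{e,i}P(\tau),\delta M_{e,i}\rangle+\tfrac12\langle K,\delta P(\tau)\rangle.\label{dJ}
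\end{align}
Differentiating $\dot{X}=A_eX$, $X(0)=B_e$, and using variation of constants, we get
\begin{align}
\delta X(r)=\Phi(r)\,\delta B_e+\int_0^r\Phi(r-t)\,\delta A_e\,X(t)\,dt.\nonumber
\end{align}
Write $r=s+t$, so that $\Phi(s)^TKX(r)X(t)^T=\dot{G}(s)\dot{P}(t)$. As $K$ is symmetric, the last term of \eqref{dJ} equals
\begin{align}
\int_0^\tau\langle KX(r),\delta X(r)\rangle\,dr=\langle G(\tau)B_e,\delta B_e\rangle+\langle\Gamma,\delta A_e\rangle,\nonumber
\end{align}
where
\begin{align}
\Gamma=\iint_{s,t\ge0,\ s+t\le\tau}\dot{G}(s)\dot{P}(t)\,ds\,dt.\label{gamma}
\end{align}
The Hurwitz matrices form an open set, so $\delta J=0$ in every direction. Here
\begin{align}
\delta A_e&=\diag(0,\delta\hat{A}),&\delta M_{e,i}&=\diag(0,-\delta\hat{M}_i),\nonumber\\
\delta B_e&=\begin{bmatrix}0\\\delta\hat{B}\end{bmatrix},&\delta C_e&=\begin{bmatrix}0&-\delta\hat{C}\end{bmatrix}.\nonumber
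\end{align}
Hence the symmetric matrices $[P(\tau)M_{e,i}P(\tau)]_{22}$, the last $n$ rows of $G(\tau)B_e$, and the last $n$ columns of $C_eP(\tau)$ vanish. By \eqref{blocks}, these are \eqref{opM}, \eqref{opB}, and \eqref{opC}. We also obtain $[\Gamma]_{22}=0$.

\emph{Step 2: $[\Gamma]_{22}$ is the left side of \eqref{opA}.} Split $\dot{G}=\dot{Q}+\dot{Z}$ in \eqref{gamma}. Integrating the first part in $t$ and the second in $s$ gives
\begin{align}
\Gamma=\int_0^\tau\big(\dot{Q}(s)P(\tau-s)+Z(s)\dot{P}(\tau-s)\big)\,ds.\nonumber
\end{align}
Writing $\int_0^t=\int_0^\infty-\int_t^\infty$ in the definitions of $P$ and $Z$ shows that
\begin{align}
P(t)=P_\infty-\Phi(t)P_\infty\Phi(t)^T,\qquad Z(t)=Z_\infty-\Phi(t)^TZ_\infty\Phi(t).\nonumber
\end{align}
Substitute these for $P(\tau-s)$ and $Z(s)$, and use $\Phi(s)\Phi(\tau-s)=\Phi(\tau)$:
\begin{align}
\Gamma&=Q(\tau)P_\infty+Z_\infty P(\tau)-\Big(\int_0^\tau\Phi(\tau-s)\,U\,\Phi(s)\,ds\Big)^T,\label{closed}\\
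U&=B_eB_e^T\Phi(\tau)^TZ_\infty+P_\infty\Phi(\tau)^T(C_e^TC_e+R).\nonumber
\end{align}
The $(1,2)$ block of $C_e^TC_e+R$ is minus the first parenthesis in \eqref{V}, and its $(2,2)$ block is the second. Thus $[U]_{22}=-V$ by \eqref{blocks}. Since $\Phi$ is block diagonal, the last term of \eqref{closed}, with its sign, contributes $W^T$ to $[\Gamma]_{22}$. The other two terms add up to
\begin{align}
G(\tau)P(\tau)+Q(\tau)\big(P_\infty-P(\tau)\big)+\big(Z_\infty-Z(\tau)\big)P(\tau).\nonumber
\end{align}
By \eqref{blocks}, the $(2,2)$ block of $G(\tau)P(\tau)$ is the sum of the first two terms of \eqref{opA}, and that of the rest is $L_\tau-W^T$. This proves \eqref{opA}.
\end{proof}

Minimality was used only to set $\delta J=0$. The proof therefore also shows that the left sides of \eqref{opA}--\eqref{opC} are one half of the gradients of $J$ at any admissible ROM.

\begin{remark}\label{rem:misprints}
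We have corrected four misprints in the definitions preceding Theorem 3.4 of \cite{Z}. The norm is printed there with the exponent $-\frac12$ for $\frac12$. The formula for $V$ has $\hat{C}\hat{C}^T$ for $\hat{C}^T\hat{C}$, and the fourth term of $L_\tau$ has $\tilde{P}_\tau$ for $\hat{P}_\tau$; in both places the dimensions do not match in general. Lastly, $W$ is declared to be the Fr\'echet derivative of $\hat{A}\mapsto e^{\hat{A}\tau}$ in the direction $V$, which is \eqref{W}, but the displayed integral has $e^{(\hat{A}+V)s}$ for $e^{\hat{A}s}$. Section~\ref{sec:example} shows that \eqref{opA} can fail with that integral.
\end{remark}

\begin{remark}\label{rem:sym}
Symmetry of $M_i$ is stated in \cite{Reiter} and used tacitly in \cite{Z}, from its Proposition 3.2 onward. If nonsymmetric $M_i$ and $\hat{M}_i$ are admitted in Definition~\ref{def:norm}, then \eqref{cost} still holds. The proof goes through, with arbitrary $\delta\hat{M}_i$, on taking
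\begin{align}
R=\tfrac12\sum_{i=1}^p\big(M_{e,i}P(\tau)M_{e,i}^T+M_{e,i}^TP(\tau)M_{e,i}\big)\nonumber
\end{align}
and averaging the two sums in \eqref{V} in the same way.
\end{remark}

\subsection{Comparison with the Infinite-horizon Conditions}
The conditions of \cite{Reiter} have the form \eqref{opA}--\eqref{opC}, with infinite-horizon Gramians and without $L_\tau$. Formula \eqref{gamma} explains the difference. The product $G(\tau)P(\tau)$ is the integral of $\dot{G}(s)\dot{P}(t)$ over the square $[0,\tau]^2$, whereas the gradient involves only half of that square. The term $L_\tau$ removes the other half.

\begin{corollary}\label{cor}
Let all $M_i,\hat{M}_i$ be symmetric. If $A$ and $\hat{A}$ are Hurwitz, then
\begin{align}
L_\tau=-\iint_{s,t\le\tau,\ s+t>\tau}\big[\dot{G}(s)\dot{P}(t)\big]_{22}\,ds\,dt.\label{corner}
\end{align}
If $L_\tau$ is defined by \eqref{corner} and the time-limited Gramians by their integrals, then Theorem~\ref{main} holds without the Hurwitz assumptions.
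\end{corollary}
\begin{proof}
The right side of \eqref{corner} is $[\Gamma-G(\tau)P(\tau)]_{22}$. In the Hurwitz case, this equals \eqref{L} by Step 2. In general, taking it as the definition of $L_\tau$ turns \eqref{opA} into $[\Gamma]_{22}=0$. Only Step 1 is then needed, and all its integrals are over bounded sets.
\end{proof}

For fixed stable $H$ and $\hat{H}$, the matrix $R$ stays bounded as $\tau\to\infty$. The integrand in \eqref{corner} then decays exponentially in $s+t$, uniformly in $\tau$, and so $L_\tau\to0$. On a short interval, however, unstable ROMs do arise: the final $\hat{A}$ reported in \cite[Section 5]{Z} has trace $0.3753>0$.

\section{Illustrative Example}\label{sec:example}
We exhibit a local minimizer at which $L_\tau\ne0$ and at which the last correction in Remark~\ref{rem:misprints} is necessary. The example is not used in the proofs above.

Let $q$ be the monic quadratic polynomial orthogonal to $1$ and $t$ for the weight $e^{-2t}$ on $[0,\tau]$. Its zeros lie in $(0,\tau)$, so $q>0$ on $[\tau,\infty)$. Take $m=p=n=1$, $M_1=0$, and let $A$ be the $3\times3$ Jordan block with eigenvalue $-1$. Choose $B$ and $C$ so that
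\begin{align}
Ce^{At}B=e^{-t}\big(1+\varepsilon q(t)\big),\qquad\varepsilon>0.\nonumber
\end{align}
Then $J=f(\hat{A},\hat{C}\hat{B})+\hat{M}_1^2\hat{P}_\tau^2$, where $f(a,k)=\int_0^\tau(Ce^{At}B-ke^{at})^2\,dt$.

By the choice of $q$, the gradient of $f$ vanishes at $(-1,1)$. As $\varepsilon\to0$, the Hessian there tends to twice the Gram matrix of $te^{-t}$ and $e^{-t}$ on $[0,\tau]$, which is positive definite. Hence $(\hat{A},\hat{B},\hat{C},\hat{M}_1)=(-1,1,1,0)$ is a local minimizer of $J$ for small $\varepsilon$. At this ROM, \eqref{corner} and \eqref{V} give
\begin{align}
L_\tau&=\varepsilon\int_\tau^{2\tau}(2\tau-r)e^{-2r}q(r)\,dr>0,\nonumber\\
V&=\varepsilon e^{-\tau}\int_0^\infty e^{-2t}q(t+\tau)\,dt>0.\nonumber
\end{align}
So $L_\tau$ cannot be dropped from \eqref{opA}. Moreover, \eqref{W} gives $W=e^{-\tau}V\tau$, while the integral printed in \cite{Z} equals $e^{-\tau}(e^{V\tau}-1)$, which is strictly larger. Since \eqref{opA} holds with the first value, it fails with the second.

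\section{Conclusion}
The time-limited $\mathcal{H}_2$ error of an LQO system depends on $\hat{A}$ and $\hat{B}$ only through the controllability Gramian of the error system. Differentiating that Gramian as an integral gives all four conditions of \cite{Z} from one variation, and one substitution brings the condition for $\hat{A}$ into its known form. Stability is needed only for this substitution, which introduces the infinite-horizon Gramians. With $L_\tau$ written as the finite integral \eqref{corner}, the conditions also apply to unstable models.

\begin{thebibliography}{99}

\bibitem{BGP}
P.~Benner, P.~Goyal, I.~Pontes Duff, Gramians, energy functionals and balanced truncation for linear dynamical systems with quadratic outputs, arXiv:1909.04597 (2019).

\bibitem{Wilson}
D.~A. Wilson, Optimum solution of model-reduction problem, Proceedings of the Institution of Electrical Engineers 117 (1970) 1161--1165.

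\bibitem{VGA}
P.~Van Dooren, K.~A. Gallivan, P.-A. Absil, $\mathcal{H}_2$-optimal model reduction of MIMO systems, Applied Mathematics Letters 21 (2008) 1267--1273.

\bibitem{Reiter}
S.~Reiter, I.~Pontes Duff, I.~V. Gosea, S.~Gugercin, $\mathcal{H}_2$ optimal model reduction of linear systems with multiple quadratic outputs, arXiv:2405.05951 (2024).

\bibitem{FGP}
H.~Fa{\ss}bender, S.~Gugercin, T.~Peters, Bilinear systems with quadratic outputs: $\mathcal{H}_2$ analysis, optimality conditions for model reduction, and algorithmic solutions, arXiv:2607.19507 (2026).

\bibitem{GJ}
W.~Gawronski, J.-N. Juang, Model reduction in limited time and frequency intervals, International Journal of Systems Science 21 (1990) 349--376.

\bibitem{GR}
P.~Goyal, M.~Redmann, Time-limited $\mathcal{H}_2$-optimal model order reduction, Applied Mathematics and Computation 355 (2019) 184--197.

\bibitem{SG}
K.~Sinani, S.~Gugercin, $\mathcal{H}_2(t_f)$ optimality conditions for a finite-time horizon, Automatica 110 (2019) 108604.

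\bibitem{DKM}
K.~Das, S.~Krishnaswamy, S.~Majhi, $\mathcal{H}_2$ optimal model order reduction over a finite time interval, IEEE Control Systems Letters 6 (2022) 2467--2472; arXiv:2201.00662.

\bibitem{Song}
Q.-Y. Song, U.~Zulfiqar, Z.-H. Xiao, M.~M. Uddin, V.~Sreeram, Balanced truncation of linear systems with quadratic outputs in limited time and frequency intervals, arXiv preprint (2024).

\bibitem{Z}
U.~Zulfiqar, Z.-H. Xiao, Q.-Y. Song, M.~M. Uddin, V.~Sreeram, Time-limited $\mathcal{H}_2$-optimal model order reduction of linear systems with quadratic outputs, arXiv:2408.05965 (2024).

\bibitem{DKMltv}
K.~Das, S.~Krishnaswamy, S.~Majhi, An iterative scheme for finite horizon model reduction of continuous-time linear time-varying systems, arXiv:2309.00921 (2023).

\bibitem{SS}
H.~Sakamoto, K.~Sato, Data-driven regularized time-limited $h^2$ model reduction from noisy impulse responses, arXiv:2601.08372 (2026).

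\end{thebibliography}

\end{document}
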